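# Convergence of the Phase-Field Relaxation of Plane Topology Optimization with Local Stress Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Burger and Stainko relaxed minimum mass design under pointwise stress bounds to a linearly constrained phase-field problem. They proved that it has a solution for each interface width $\epsilon>0$ whenever it is feasible. We prove the convergence as $\epsilon\to0$ that motivated their method, for plane polygonal domains, bounded convex sets of admissible stresses, and piecewise $C^2$ tractions that are nonzero almost everywhere on the loaded edges.

For all but countably many load factors below the feasibility limit of the relaxed problem, the unmodified relaxation Γ-converges to the perimeter-penalized 0–1 problem. If the latter is feasible, global minimizers converge along subsequences to optimal 0–1 designs, together with their displacements and stresses. The exceptional load factors are covered if the load is approached slowly from below. An example shows that the feasibility hypothesis cannot simply be omitted. If the traction vanishes at the ends of the loaded edges, this hypothesis is not needed, and the finite element scheme also converges for $h=o(\epsilon^2)$ on suitable quasi-uniform meshes.

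**Keywords:** Topology Optimization, Local Stress Constraints, Phase-Field Methods, Γ-Convergence, Finite Elements.

**AMS Subject Classification:** 74P05, 74P15, 49J45, 74S05.

## 1 Introduction

A basic task of structural topology optimization is to find a structure of least mass whose stresses stay below a given limit at every point (cf. [5]). The task is delicate because the stress bound applies only where material is present. The usual remedy is to perturb the stress criterion (cf. [9, 14]). Burger and Stainko [8] proposed instead to combine the mixed 0–1 linear formulation of Stolpe and Svanberg [19] with a phase-field penalty.

We first recall their setting. Let $\Omega$ be the design domain, $u$ the displacement, $e(u)$ its strain, $\mathbf C$ the elasticity tensor, and $s$ the stress carried by the structure. The body is clamped on $\Gamma_D$, loaded by a traction $\lambda t$ on $\Gamma_N$, and free on the remaining boundary $\Gamma_0$. Here $\lambda>0$ is a load factor. For a density $\rho:\Omega\to[0,1]$ the constraints are

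$$
\begin{aligned}
&\operatorname{div}s=0\ \text{ in }\Omega,\qquad sn=\lambda t\ \text{ on }\Gamma_N,\qquad sn=0\ \text{ on }\Gamma_0,\qquad u=0\ \text{ on }\Gamma_D,\\
&s\in\rho K,\qquad \beta\max_{i,l}|(\mathbf Ce(u)-s)_{il}|\le1-\rho,\qquad u\in U\qquad\text{in }\Omega .
\end{aligned}\tag{1.1}
$$

The sets $K$ and $U$ contain the admissible stresses and displacements, and $\beta>0$ is fixed. Where $\rho=1$, the constraints give $s=\mathbf Ce(u)\in K$. Where $\rho=0$, they give $s=0$ and a bound of order $1/\beta$ on the fictitious strain.

The *relaxed problem*, which is problem (3.1) of [8], is to minimize

$$
M_\epsilon(\rho)=\gamma\int_\Omega\rho+P_\epsilon(\rho),\qquad P_\epsilon(\rho)=\int_\Omega\Big(\frac\epsilon2|\nabla\rho|^2+\frac1\epsilon W(\rho)\Big),
$$

subject to (1.1) and $\rho=1$ on $\Gamma_N$. The *0–1 problem* is to minimize

$$
M_0(\chi)=\gamma\int_\Omega\chi+c_W|D\chi|(\Omega),\qquad c_W=\int_0^1\sqrt{2W(r)}\,dr,
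$$

over $\chi\in BV(\Omega;\{0,1\})$, subject to (1.1) with $\rho=\chi$.

In [8, Theorem 3.4] it is shown that the relaxed problem has a solution if it is feasible, and [8, Theorem 4.1] gives a constraint qualification for its discretization. Convergence to the 0–1 problem is expected there by analogy with the Modica–Mortola theorem [15, 16], but it is not proved.

Sharp-interface limits have been established for other structural problems by Bourdin and Chambolle [7], Blank, Garcke, Hecht and Rupprecht [6], and Almi and Stefanelli [2]. These works fill the void with a weak material and impose no pointwise bound on the total stress. Auricchio et al. [4] treat stress constraints in a phase-field model through an integral penalty. To our knowledge, no convergence theorem is available for the pointwise constraints (1.1). The standard recovery sequence does not apply: it first replaces the design by a smooth one, and a small change of the design can destroy an $L^\infty$ bound on the stress.

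We prove convergence for plane polygons, under the hypotheses (H1)–(H4) of Section 2.

- For all but countably many $\lambda$ below the feasibility limit of the relaxed problem, this problem Γ-converges to the 0–1 problem (Theorem 3.9). Designs are arbitrary sets of finite perimeter, and no constraint is weakened. The exceptional loads are reached by continuation in $\lambda$.
- The relaxed problem can be infeasible for every load although the 0–1 problem is feasible for small loads (Proposition 3.2). Some hypothesis on the data is therefore necessary.
- If $t$ vanishes at the ends of the loaded edges, no feasibility hypothesis is needed. The finite element scheme of [8] then converges as well, for $h=o(\epsilon^2)$ on the meshes specified in Section 4 (Theorem 4.1).

The proof rests on the observation that convolution with a nonnegative kernel preserves all interior constraints in (1.1), and that a radial kernel can reproduce the optimal transition profile. Upper bounds by mollification under differential constraints go back to Conti and De Lellis [10] and Poliakovsky [17, 18]. In our problem the strain and stress are merely bounded, and pointwise inequalities and mixed boundary conditions must hold exactly. Most of the work therefore takes place at the boundary. We also use two familiar devices: logarithmic cut-offs, and the removal of countably many parameter values by monotonicity (cf. [11]).

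Section 2 states the hypotheses and rewrites the constraints. Section 3 contains the convergence proof, and Section 4 treats the discretization.

## 2 Reformulation of Constraints

### 2.1 Admissible Triples

We assume throughout:

- **(H1)** $\Omega\subset\mathbb R^2$ is a bounded Lipschitz polygon, where vertices of angle $\pi$ are allowed. Each open edge lies in one of $\Gamma_D$, $\Gamma_N$, $\Gamma_0$.
- **(H2)** $t$ is $C^2$ on each closed edge of $\Gamma_N$, and $t\ne0$ a.e. on $\Gamma_N$. It may jump at vertices.
- **(H3)** $\mathbf C$ is constant, symmetric and positive definite. The sets $K\subset\mathbb R^{2\times2}_{\rm sym}$ and $U\subset\mathbb R^2$ are compact and convex, with $0$ in their interiors. Moreover, $\beta>0$ and $\gamma\ge0$.
- **(H4)** $W$ is Lipschitz on $[0,1]$, positive on $(0,1)$ and nondecreasing on $[0,\frac12]$, with $W(0)=0$ and $W(1-r)=W(r)$.

This covers the total stress constraints of [8] and both potentials considered there, $r(1-r)$ and $r^2(1-r)^2$. A von Mises criterion is covered if it defines a bounded set, as in plane stress. Some statements use the additional condition

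- **(V)** $t$ vanishes at both end points of each edge of $\Gamma_N$.

Let $j$ be the gauge function of $K$, and let $k(\tau)=\beta\max_{i,l}|\tau_{il}|$. Both functions are sublinear and Lipschitz. For $0<\theta\le1$ we define the compact convex set

$$
\mathcal K_\theta=\{(r,e,s):\ j(s)\le\theta r,\quad k(\mathbf Ce-s)\le\theta(1-r)\}.
$$

We write $\mathcal A(\lambda)$ for the set of triples $(\rho,u,s)\in L^\infty\times H^1\times L^\infty$ that satisfy (1.1). This means that $(\rho,e(u),s)\in\mathcal K_1$ and $u\in U$ a.e., that $u=0$ on $\Gamma_D$, and that

$$
\int_\Omega s:e(\varphi)=\lambda\int_{\Gamma_N}t\cdot\varphi\qquad\text{for all }\varphi\in H^1(\Omega;\mathbb R^2)\text{ with }\varphi|_{\Gamma_D}=0 .\tag{2.1}
$$

Lowering the load creates a margin in the inequalities:

$$
(\rho,u,s)\in\mathcal A(\mu)\ \Longrightarrow\ (\rho,\theta u,\theta s)\in\mathcal A(\theta\mu),\quad(\rho,e(\theta u),\theta s)\in\mathcal K_\theta .\tag{2.2}
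$$

We define $M_\epsilon^\lambda:L^1(\Omega)\to[0,\infty]$ as $M_\epsilon(\rho)$ if $\rho\in H^1(\Omega)$, $\rho=1$ on $\Gamma_N$, and $(\rho,u,s)\in\mathcal A(\lambda)$ for some $(u,s)$. Otherwise it is $+\infty$. The functional $M_0^\lambda$ is defined in the same way from the 0–1 problem. The infima are denoted by $m_\epsilon(\lambda)$ and $m_0(\lambda)$. By the direct method, as in [8, Theorem 3.4], they are attained when finite. By (2.2), all these quantities are nondecreasing in $\lambda$.

Let $\lambda^*$ be the supremum of the loads for which the relaxed problem is feasible, with $\lambda^*=0$ if there are none. It does not depend on $\epsilon$. We set

$$
I=(0,\infty)\ \text{ if (V) holds},\qquad I=(0,\lambda^*)\ \text{ otherwise}.
$$

Thus $\lambda\in I$ whenever the feasibility hypothesis of [8, Theorem 3.4] holds for some load larger than $\lambda$.

### 2.2 Potentials and Scaling

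Rigid motions are always infinitesimal. Korn's inequality in $L^8$ (cf. [13]) and the embedding $W^{1,8}\subset C^{0,3/4}$ give the following fact.

**(K)** Let $G$ be a bounded Lipschitz domain, and let $|e(w)|\le1$ on $rG$. Then $|w-m|\le C_Gr$ on $rG$ for some rigid motion $m$. If $w$ vanishes on a boundary segment of length comparable to $r$, one may take $m=0$.

On a simply connected Lipschitz domain, a bounded symmetric divergence-free field has an Airy potential $A\in W^{2,\infty}$, unique up to affine functions:

$$
s=SA:=\begin{pmatrix}A_{yy}&-A_{xy}\\-A_{xy}&A_{xx}\end{pmatrix}.
$$

We shall use the estimate

$$
|S(\phi B)-\phi\,SB|\le C\big(|\nabla\phi||\nabla B|+|\nabla^2\phi||B|\big).\tag{2.3}
$$

Near an edge we choose orthonormal coordinates $(x,y)$, with unit vectors $\mathbf i_1,\mathbf i_2$, such that the edge lies in $\{y=0\}$ and $\Omega$ lies locally above it. In terms of the Cauchy data $a_0=A(\cdot,0)$ and $a_1=A_y(\cdot,0)$, the traction is $(a_1',-a_0'')$. We write $\odot$ for the symmetrized tensor product. Since $\mathbf C$ is positive definite,

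$$
p\mapsto\mathbf C(p\odot\mathbf i_2)\,\mathbf i_2\quad\text{is an isomorphism of }\mathbb R^2.\tag{2.4}
$$

Passing to *scaled variables* centred at a point $p$ means replacing $\rho,u,A$ by

$$
\rho(p+\epsilon\,\cdot),\qquad \epsilon^{-1}u(p+\epsilon\,\cdot),\qquad \epsilon^{-2}A(p+\epsilon\,\cdot).
$$

Strains and stresses keep their values, and $P_\epsilon$ becomes $\epsilon\int(\frac12|\nabla\rho|^2+W(\rho))$.

## 3 Phase-Field Relaxation

### 3.1 Structure of the Relaxed Problem

We begin with compactness and the lower bound.

**Lemma 3.1.** *Let $\epsilon_n\to0$, $\lambda_n\to\lambda$ and $(\rho_n,u_n,s_n)\in\mathcal A(\lambda_n)$, with $\sup_nM_{\epsilon_n}(\rho_n)<\infty$. Then, along a subsequence, $\rho_n\to\chi\in BV(\Omega;\{0,1\})$ in $L^1$, $u_n\to u$ uniformly, and $s_n\to s$ in $L^2$. Moreover, $(\chi,u,s)\in\mathcal A(\lambda)$ and $M_0(\chi)\le\liminf M_{\epsilon_n}(\rho_n)$.*

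*Proof.* The assertions on $\rho_n$ and on the energy are the compactness and lower bound of the Modica–Mortola theorem [15, 16]. The fields $u_n$, $e(u_n)$ and $s_n$ are bounded in $L^\infty$. By Korn's inequality we may assume that $u_n\to u$ uniformly and that $e(u_n)$ and $s_n$ converge weakly-\*. The constraints are closed and convex, so they pass to the limit.

Testing (2.1) with $u_n$ gives

$$
\int_\Omega s_n:\mathbf C^{-1}s_n=\lambda_n\int_{\Gamma_N}t\cdot u_n-\int_\Omega s_n:\mathbf C^{-1}(\mathbf Ce(u_n)-s_n).
$$

The last integrand is bounded by $C\rho_n(1-\rho_n)$, which tends to zero in $L^1$. The same identity holds for $(\chi,u,s)$, with vanishing last term. Hence the weighted $L^2$ norms of $s_n$ converge to that of $s$, and the convergence is strong. □

The matching upper bound can fail without a hypothesis on the data.

**Proposition 3.2.** *There are data satisfying (H1)–(H4) for which the 0–1 problem is feasible for all small $\lambda$, while the relaxed problem is infeasible for every $\lambda>0$.*

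*Proof.* Let $\Omega=\{x>0,\ |y|<1,\ x+y<2\}$, let $\Gamma_D$ be the side on $\{x=0\}$, and let $\Gamma_N$ be the part of the slanted side with $|y|<\frac12$. Take $t=\mathbf i_1/\sqrt2$ and $\mathbf C=\mathrm{Id}$. For small $\lambda$, the triple

$$
\chi=1_{\{|y|<1/2\}},\qquad u=\lambda x\,\mathbf i_1,\qquad s=\lambda\chi\,\mathbf i_1\otimes\mathbf i_1
$$

belongs to $\mathcal A(\lambda)$.

Suppose that $(\rho,u,s)$ is feasible for the relaxed problem. On half-discs of radius $r\to0$ around an end point of $\Gamma_N$, Poincaré's inequality gives $r^{-2}\int|1-\rho|^2\le C\int|\nabla\rho|^2\to0$. A blow-up at this point therefore satisfies $s=e(u)$. In edge coordinates, its Airy potential $A$ is biharmonic in the half-plane and has bounded Hessian. We normalize $A(0)=0$ and $\nabla A(0)=0$. Since $t$ has a tangential component, $a_1'$ is a nonzero constant on one half-line and zero on the other.

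The functions with these properties and a fixed Hessian bound form a convex compact subset of $C^1_{\rm loc}$. This set is invariant under the commuting maps $A\mapsto r^{-2}A(r\,\cdot)$. By the Markov–Kakutani theorem it contains a function of the form $r^2f(\vartheta)$. Biharmonicity gives $f=c_1+c_2\vartheta+c_3\cos2\vartheta+c_4\sin2\vartheta$. The two values of $a_1'$ are then $f'(0)$ and $f'(\pi)$, which coincide. This is a contradiction. □

### 3.2 Recovery in the Interior

For a radial probability density $\eta\in C_c^\infty(\mathbb R^2)$ we set

$$
q(\xi)=\int_{\{x<\xi\}}\eta,\qquad c(\eta)=\int_{\mathbb R}\Big(\frac12q'^2+W(q)\Big)d\xi,\qquad\eta_\epsilon=\epsilon^{-2}\eta(\cdot/\epsilon).
$$

The next lemma uses the classical fact, due to Khinchine and Archimedes, that an even unimodal density is a marginal of a radial probability measure on $\mathbb R^3$ (cf. [12]).

**Lemma 3.3.** *For every $\kappa>0$ there is such an $\eta$ with $c(\eta)\le c_W+\kappa$.*

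*Proof.* For $a>0$, solve $q_a'=\sqrt{2W(q_a)+a}$ with $q_a(0)=\frac12$ until the values $0$ and $1$ are reached, and extend $q_a$ by constants. Its energy is at most $\int_0^1\sqrt{2W+a}$, which tends to $c_W$ as $a\to0$. By (H4), $q_a'$ is a compactly supported even probability density, nonincreasing on $(0,\infty)$.

Convolution with a narrow smooth density of the same kind preserves these properties [12] and changes the energy arbitrarily little. Let $p$ be the resulting density, and define $\eta_3(X)=-p'(|X|)/(2\pi|X|)$ on $\mathbb R^3$. This function is smooth, radial, nonnegative and compactly supported. Polar coordinates give $\int_{\mathbb R^2}\eta_3(\xi,X')\,dX'=p(\xi)$. We take $\eta(x,y)=\int\eta_3(x,y,X_3)\,dX_3$. □

From now on, $\eta$ is supported in the open disc $\mathcal B(0,r_0)$.

**Lemma 3.4.** *Let $\chi\in BV(\Omega;\{0,1\})$ and $\rho_\epsilon=\chi*\eta_\epsilon$. Let $f_\epsilon=\frac\epsilon2|\nabla\rho_\epsilon|^2+\frac1\epsilon W(\rho_\epsilon)$ where $\operatorname{dist}(\cdot,\partial\Omega)>r_0\epsilon$, and let $f_\epsilon=0$ elsewhere. Then $\int_\Omega f_\epsilon\to c(\eta)|D\chi|(\Omega)$.*

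*Proof.* Put $g_\epsilon(X)=|D\chi|(\Omega\cap\mathcal B(X,r_0\epsilon))$. We have $|\nabla\rho_\epsilon|\le C\min\{\epsilon^{-1},\epsilon^{-2}g_\epsilon\}$. Poincaré's inequality gives $W(\rho_\epsilon)\le C\rho_\epsilon(1-\rho_\epsilon)\le C\epsilon^{-1}g_\epsilon$. Hence $f_\epsilon\le C\epsilon^{-2}g_\epsilon$. With the convention $0/0=0$, Fubini's theorem yields

$$
\int_\Omega f_\epsilon=\int_\Omega\int_{\mathcal B(0,r_0)}\frac{\epsilon f_\epsilon(p+\epsilon X)}{\epsilon^{-1}g_\epsilon(p+\epsilon X)}\,dX\,d|D\chi|(p),
$$

and the integrand is bounded.

Let $p$ be a point of the reduced boundary with inner normal $\nu$, and write $\xi=X\cdot\nu$. By De Giorgi's blow-up theorem [3, Theorem 3.59], the numerator tends to $(\frac12q'^2+W(q))(\xi)$. The denominator tends to $2\sqrt{r_0^2-\xi^2}$, which is the length of the chord $\{X\cdot\nu=\xi\}$. The inner integral therefore tends to $c(\eta)$, and dominated convergence completes the proof. □

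### 3.3 Recovery at the Boundary

In this subsection we fix $\lambda\in I$ and $\theta<1$ with $\lambda/\theta\in I$. We also fix $(\chi,u,s)\in\mathcal A(\lambda)$ such that

$$
\chi\in BV(\Omega;\{0,1\}),\qquad z:=(\chi,e(u),s)\in\mathcal K_\theta,\qquad u\in\theta U .\tag{3.1}
$$

Constants $C$ may depend on the data, $\theta$ and $\eta$. Constants $C_L$ may also depend on a large parameter $L$ introduced below. Neither depends on $\epsilon$.

We first attach a boundary state to each edge. Let $A$ be an Airy potential of $s$ near the edge.

**Lemma 3.5.** *On each edge there is a measurable function $z_0=(\chi_0,e_0,s_0)$ with values in $\mathcal K_\theta$, such that $\chi_0$ is the trace of $\chi$ and*

$$
e_{0,11}=\partial_xu_1(\cdot,0),\qquad s_{0,12}=-a_1',\qquad s_{0,22}=a_0''.\tag{3.2}
$$

*On $\Gamma_N$ we have $\chi_0=1$ a.e. For a.e. point $x_0$ of the edge, the following holds in scaled variables centred at $x_0$, as $\epsilon\to0$:*

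1. *$\chi\to\chi_0(x_0)\in\{0,1\}$ and $z_0\to z_0(x_0)$ in $L^1_{\rm loc}$;*
2. *$s\to s_0(x_0)$ weakly-\*;*
3. *if $\chi_0(x_0)=1$, then also $e(u)\to e_0(x_0)$ weakly-\*.*

*Proof.* Let $z_0$ be a weak-\* limit of the averages $\frac1r\int_0^rz(\cdot,y)\,dy$ along a sequence $r\to0$. It takes values in $\mathcal K_\theta$ by convexity, and $\chi_0$ is the $BV$ trace. The identities (3.2) follow from the continuity of $u$ and $\nabla A$ up to the edge. On $\Gamma_N$ we have $s_0n=\lambda t\neq0$ a.e., so $\chi_0=1$ there.

Assertion 1 follows from the trace theorem [3, Theorem 3.87] and Lebesgue's differentiation theorem. If $\chi_0(x_0)=0$, assertion 2 follows from $j(s)\le\chi$ and $j(s_0)\le\chi_0$.

Now let $\chi_0(x_0)=1$, so that $s_0(x_0)=\mathbf Ce_0(x_0)$. After normalization by rigid motions and affine functions, the scaled $u$, $A$ and $\nabla A$ converge locally uniformly along subsequences. The limits satisfy $\mathbf Ce(u^\infty)=SA^\infty$. Let $Q$ be the quadratic form with $SQ=s_0(x_0)$. By (3.2), we may normalize so that $B=A^\infty-Q$ has zero Cauchy data. It has bounded Hessian, so $|B|\le Cy^2$.

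Since $\mathbf C^{-1}SB$ is a strain, $\int\mathbf C^{-1}SB:S\varphi=0$ for all test functions $\varphi$ in the open half-plane. This is a strongly elliptic equation of fourth order with constant coefficients and homogeneous Dirichlet data. The local estimates up to the boundary [1] give, on half-discs,

$$
\sup_{\mathcal B_r^+}|\nabla^3B|\le Cr^{-3}\sup_{\mathcal B_{2r}^+}|B|\le C/r .
$$

Letting $r\to\infty$, we find $B=cy^2/2$. Hence $e(u^\infty)-e_0(x_0)=c\,\mathbf C^{-1}(\mathbf i_1\otimes\mathbf i_1)$. The $(1,1)$ entry of the left side vanishes by the first identity in (3.2). Positive definiteness gives $c=0$. □

We say that a triple $(\hat\rho,\hat u,\hat s)$ has *errors* $(E,F)$ if

$$
(\hat\rho,\ e(\hat u)-E,\ \hat s-F)\in\mathcal K_\theta\quad\text{a.e.}
$$

In scaled variables, we measure its cost by

$$
\Theta=|\nabla\hat\rho|^2+\hat\rho(1-\hat\rho)+|F|+|\nabla F|^2+1_{\{\hat\rho>1/2\}}\big(|E|+|\nabla E|^2\big).\tag{3.3}
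$$

Fix a smooth nondecreasing function $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. Fix also a smooth even probability density $\zeta$ supported in $(-1,1)$, and write $\zeta_r=r^{-1}\zeta(\cdot/r)$. For $L>2r_0+2$, let

$$
\phi_1(y)=\psi\Big(\frac{\log y}{\log L}\Big),\qquad\phi_2(y)=\psi(y/L^7).
$$

Then $\phi_1$ changes from $0$ to $1$ on $[L,L^2]$, and $|\phi_1^{(m)}|\le C_my^{-m}/\log L$ for $m\ge1$.

We now work near an edge in scaled variables. A bar denotes convolution in $x$ with $\zeta_{L^3}$. We use three approximations:

$$
\begin{aligned}
&z^a=z*\eta, && u^a=u*\eta, && A^a=A*\eta,\\
&z^b=\overline{z^a}, && u^b=\overline{u^a}, && A^b=\overline{A^a},\\
&z^c=\bar z_0(x), && u^c=\bar u(x,0)+y\,b(x), && A^c=\bar a_0+y\bar a_1+\tfrac12y^2\bar s_{0,11},
\end{aligned}
$$

where $b=\big(2\bar e_{0,12}-\partial_x\bar u_2(x,0),\ \bar e_{0,22}\big)$. For $f=z,u,A$ we form the convex combination

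$$
[f]=f^c+\phi_1(f^b-f^c)+\phi_2(f^a-f^b).
$$

To retain the exact traction, let $A^t=(a_0-\bar a_0)+y(a_1-\bar a_1)$ on edges of $\Gamma_N$, and let $A^t=0$ on the other edges. We set

$$
\hat u=[u],\qquad\hat A=[A]+(1-\phi_2)A^t,\qquad\hat s=S\hat A,
$$

and define $\hat\rho,E,F$ by $(\hat\rho,e(\hat u)-E,\hat s-F)=[z]$. Since $[z]\in\mathcal K_\theta$, the triple $(\hat\rho,\hat u,\hat s)$ has errors $(E,F)$.

The construction is linear. Because the kernels are even, adding a rigid motion to $u$ or an affine function to $A$ adds the same function to $\hat u$ or $\hat A$. For $y\le3L^7$, it uses only the data in the half-disc of radius $5L^7$ around $(x,0)$. We apply it wherever this half-disc lies in a fixed thin triangle in $\Omega$ based on the edge.

**Lemma 3.6.** *For fixed $L$ and small $\epsilon$, the following holds.*

1. *For $y\ge2L^7$, the triple is the convolution of $(\chi,u,s)$ with $\eta$, and $E=F=0$.*
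2. *On $\Gamma_D$ we have $\hat u=0$. On $\Gamma_N\cup\Gamma_0$, $\hat A$ and $A$ have the same Cauchy data. On $\Gamma_N$ we have $\hat\rho=1$.*
3. *$|E|+|F|\le C/\log L$.*
4. *The functions $\hat u-u$, $\hat A-A$, $\nabla(\hat A-A)$, $\nabla\hat\rho$, $\nabla^2\hat u$, $\nabla E$ and $\nabla F$ are bounded by $C_L$. The traces of $E$ and $F$ on the edge have $C^1$ norm at most $C_L\epsilon$.*
5. *For a.e. centre $x_0$ on the edge, $\displaystyle\limsup_{\epsilon\to0}\int_0^{2L^7}\Theta(0,y)\,dy\le C/L$.*

*Proof.* Assertions 1 and 2 follow from the definitions and Lemma 3.5. Note that on $\Gamma_0$ the functions $a_0,a_1$ are affine, so the bar does not change them.

On $\Gamma_N$, the scaled traction is $\lambda t(x_0+\epsilon x)$. By (H2), for $y\le2L^7$,

$$
|A^t|\le CL^6+C_L\epsilon,\qquad|\nabla^mA^t|\le C_L\epsilon\quad(m=1,2,3).\tag{3.4}
$$

By (K) on half-discs of radius $L^3$, we have $|\partial_x^2\bar u_2(x,0)|\le CL^{-3}$, and hence $|b'|\le CL^{-3}$. Direct differentiation and (3.2) give

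$$
|e(u^c)-\bar e_0|+|SA^c-\bar s_0|\le CyL^{-3}\qquad(0\le y\le L^3).\tag{3.5}
$$

Thus, for $y\le L^3$, the function $\bar u-u^c$ has bounded strain and $\bar A-A^c$ has bounded Hessian. The first vanishes at $y=0$, and the second has zero Cauchy data. Convolution with $\eta$ changes $\bar u$, $\bar A$ and $\nabla\bar A$ by at most $C$. Using (K), we obtain for $L\le y\le L^2$

$$
|u^b-u^c|+|\nabla(A^b-A^c)|\le Cy,\qquad|A^b-A^c|\le Cy^2 .
$$

For $y\ge L^7$, (K) and Taylor's formula on discs of radius $2L^3$ give

$$
|u^a-u^b|+|\nabla(A^a-A^b)|\le CL^3,\qquad|A^a-A^b|\le CL^6 .
$$

The strain error is

$$
E=(1-\phi_1)(e(u^c)-\bar e_0)+\phi_1'\,\mathbf i_2\odot(u^b-u^c)+\phi_2'\,\mathbf i_2\odot(u^a-u^b).
$$

Its three terms are bounded by $C/L$, $C/\log L$ and $CL^{-4}$. The same computation for $F$, with (2.3) and (3.4), proves assertion 3.

After subtraction of a rigid motion and an affine function, all inputs of the construction are locally bounded by $C_L$. The outputs are built from convolutions with fixed smooth kernels and from $A^t$. This gives the bounds in assertion 4. At $y=0$, (3.5) gives $E=0$ and $F=SA^t$, so the trace estimate follows from (3.4).

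For assertion 5, take $x_0$ as in Lemma 3.5. Then $\hat\rho\to\chi_0(x_0)$ in $C^1_{\rm loc}$. If $\chi_0(x_0)=0$, we may assume $x_0\notin\Gamma_N$, and then $F\to0$ in $C^1_{\rm loc}$. The last term of (3.3) is eventually absent, so the integral tends to zero.

If $\chi_0(x_0)=1$, the normalized $u$ tends to a linear map, and the normalized $A$ tends to a quadratic form $Q$. All three of $u^a,u^b,u^c$ reproduce linear maps, so $E\to0$ in $C^1_{\rm loc}$. Convolution changes $Q$ only by a constant. Consequently,

$$
\hat A\to Q+c_1\phi_1+c_2(1-\phi_2)\quad\text{in }C^3_{\rm loc},\qquad|c_1|\le C,\quad|c_2|\le CL^6 .
$$

Hence $F\to F_\infty=(c_1\phi_1''-c_2\phi_2'')\,\mathbf i_1\otimes\mathbf i_1$ in $C^1_{\rm loc}$. Since $\int_0^\infty(|F_\infty|+|F_\infty'|^2)\,dy\le C/L$, the assertion follows. □

At the vertices we need a comparison state with an $H^1$ density. The following lemma is stated in the original variables.

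**Lemma 3.7.** *In a fixed sector of $\Omega$ around each vertex there is a triple $(\rho^*,u^*,s^*)$ with $\rho^*\in H^1$ and $(\rho^*,e(u^*),s^*)\in\mathcal K_\theta$. It satisfies $\operatorname{div}s^*=0$, the boundary conditions of (1.1) on the two sides, and $\rho^*=1$ on $\Gamma_N$. Under (V), one can take $\rho^*\in W^{1,\infty}$ and $u^*\in W^{2,\infty}$.*

*Proof.* If (V) fails, then $\lambda/\theta<\lambda^*$, and we apply (2.2) to a feasible triple for the load $\lambda/\theta$.

Assume (V). If neither side is loaded, take $(1,0,0)$. Otherwise, write a loaded side as $\{x>0,\ y=0\}$. By (2.4), there is a $C^2$ function $p(x)$ with $p(0)=0$ such that $\tau=\mathbf C(p\odot\mathbf i_2)$ satisfies $\tau n=\lambda t$. Let $\alpha_0''=\tau_{22}$ and $\alpha_1'=-\tau_{12}$, with zero initial values. Put

$$
u^*=\xi\,y\,p(x),\qquad s^*=S\big(\xi\,(\alpha_0+y\alpha_1+\tfrac12y^2\tau_{11})\big).
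$$

Here $\xi$ is a smooth function of the polar angle, equal to one near the side and supported in a small angle around it. If both sides are loaded, we add the two contributions.

The boundary conditions hold, $\nabla^2u^*$ is bounded, and $|e(u^*)|+|s^*|\le Cr$, where $r$ is the distance to the vertex. Where $\xi=1$ we have $|\mathbf Ce(u^*)-s^*|\le Cy$. Therefore $|\mathbf Ce(u^*)-s^*|\le C\operatorname{dist}(\cdot,\Gamma_N)$ throughout the sector. The density $\rho^*=1-C'\operatorname{dist}(\cdot,\Gamma_N)$, with $C'$ large, has the required properties in a small sector. □

### 3.4 Convergence of Solutions

We can now construct recovery sequences that satisfy all constraints exactly.

**Proposition 3.8.** *Let $\lambda\in I$, $\mu>\lambda$, $M_0^\mu(\chi)<\infty$ and $\kappa>0$. For small $\epsilon$ there are triples $(\rho_\epsilon,u_\epsilon,s_\epsilon)\in\mathcal A(\lambda)$, with $\rho_\epsilon\in H^1(\Omega)$ and $\rho_\epsilon=1$ on $\Gamma_N$, such that*

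$$
\rho_\epsilon\to\chi\ \text{ in }L^1,\qquad\limsup_{\epsilon\to0}M_\epsilon(\rho_\epsilon)\le M_0(\chi)+\kappa .
$$

*Under (V), they can be chosen with $\epsilon\big(\|\nabla\rho_\epsilon\|_\infty+\|\nabla^2u_\epsilon\|_\infty\big)$ bounded.*

*Proof.* By monotonicity we may assume $\mu\in I$. Let $\theta=\lambda/\mu$. By (2.2) we obtain a triple $(\chi,u,s)\in\mathcal A(\lambda)$ satisfying (3.1). We work in scaled variables, with $\eta$ and $L$ fixed and $\epsilon$ small.

*Step 1: Interior and edges.* We use convolution with $\eta$ at distance at least $2L^7$ from $\partial\Omega$, and Lemma 3.6 closer to the edges. For $R=R(L)$ large, this defines a triple $(\hat\rho,\hat u,\hat s)$ at all points at distance more than $R$ from the vertices. We take $R$ larger than the constant $C_L$ in Lemma 3.6(4).

*Step 2: Vertices.* Centre the variables at a vertex, let $r=|X|$, and set

$$
\phi_3=\psi\Big(\frac{\log(r/R)}{\log L}\Big).
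$$

This function changes from $0$ to $1$ for $RL\le r\le RL^2$.

Let $A$ and $A^*$ be Airy potentials of $s$ and $s^*$ in the whole sector, both vanishing at the vertex together with their gradients. They have the same Cauchy data on any side not in $\Gamma_D$. We compute $\hat A$ from this $A$ along both sides. Then $B=\hat A-A^*$ has zero Cauchy data on the sides not in $\Gamma_D$. By the choice of $R$,

$$
|B|\le Cr^2,\qquad|\nabla B|\le Cr\qquad(r\ge R).
$$

For the displacement we must allow for a rotation that varies with $r$. Let $w=u-u^*$. We claim that there is a smooth function $\omega(r)$ with

$$
|w(X)-w(0)-\omega(r)X^\perp|\le Cr,\qquad r|\omega'|+r^2|\omega''|\le C.\tag{3.6}
$$

If one side lies in $\Gamma_D$, then $w(0)=0$, and (K) allows $\omega=0$. Otherwise, let $\omega(r)$ be the average of $\frac12(\operatorname{curl}w)(r\,\cdot)$ against a fixed smooth probability density with compact support in the open unit sector. To check (3.6) at radius $r$, subtract from $w$ the rigid motion given by (K) on the sector of radius $2r$. The remainder is $O(r)$. Moving all derivatives onto the density shows that its contributions to $\omega$, $r\omega'$ and $r^2\omega''$ are bounded. This proves the claim.

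Put $v=\hat u-u^*-w(0)-\omega X^\perp$, so that $|v|\le Cr$ for $r\ge R$. Define $\tilde\omega$ by $\tilde\omega'=\phi_3\omega'$ and $\tilde\omega=\omega$ for $r\ge RL^2$. We set

$$
\begin{aligned}
\tilde\rho&=(1-\phi_3)\rho^*+\phi_3\hat\rho,\\
\tilde u&=u^*+w(0)+\tilde\omega X^\perp+\phi_3v,\\
\tilde s&=S(A^*+\phi_3B).
\end{aligned}
$$

This triple agrees with that of Step 1 for $r\ge RL^2$, and it satisfies the boundary conditions. Since $e(\tilde\omega X^\perp)=\phi_3\,e(\omega X^\perp)$, we have

$$
e(\tilde u)=(1-\phi_3)e(u^*)+\phi_3e(\hat u)+\nabla\phi_3\odot v .
$$

By convexity of $\mathcal K_\theta$, the new triple has the errors

$$
\phi_3E+\nabla\phi_3\odot v\qquad\text{and}\qquad\phi_3F+S(\phi_3B)-\phi_3SB .
$$

They are bounded by $C/\log L$ and vanish for $r\le RL$. By Korn's inequality for $v$, their $W^{1,8}$ norms on $\{r<2RL^2\}$ are at most $C_L$.

We denote the resulting global triple and its errors again by $(\hat\rho,\hat u,\hat s)$ and $(E,F)$. The stress satisfies (2.1), since it does so locally near every point of $\overline\Omega$.

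*Step 3: The loaded edges.* The condition $\rho=1$ on $\Gamma_N$ leaves no room for a constitutive error there, so we remove it. On an edge of $\Gamma_N$, let $G(x)$ be the trace of $\mathbf CE-F$. It is bounded by $C/\log L$ and vanishes within distance $RL$ of the end points. Its local $C^{0,3/4}$ norm is at most $C_L$ near the end points, and at most $C_L\epsilon$ beyond distance $2RL^2$ from them.

By (2.4), there are unique $p(x)\in\mathbb R^2$ and $f(x)\in\mathbb R$, depending linearly on $G(x)$, such that

$$
\mathbf C(p\odot\mathbf i_2)-f\,\mathbf i_1\otimes\mathbf i_1=-G .
$$

Define

$$
u^\sharp=(1-\psi(y))\,y\,(p*\zeta_y)(x),\qquad A^\sharp=\tfrac12(1-\psi(y))\,y^2\,(f*\zeta_y)(x).
$$

Their supports meet no other edge, and $A^\sharp$ has zero Cauchy data. For $m\ge1$ and $0<\alpha\le1$ we have

$$
y^m|\nabla^m(p*\zeta_y)|\le C_m\min\{\|p\|_\infty,\ [p]_\alpha y^\alpha\},
$$

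with norms taken on $(x-y,x+y)$, and likewise for $f$. Hence $\mathbf Ce(u^\sharp)-SA^\sharp$ has trace $-G$. With norms taken on $(x-2,x+2)$,

$$
|e(u^\sharp)|+|SA^\sharp|\le C\|G\|_\infty,\qquad|\nabla^2u^\sharp|+|\nabla^3A^\sharp|\le Cy^{\alpha-1}\|G\|_{C^{0,\alpha}}.\tag{3.7}
$$

We add $u^\sharp$ to $\hat u$, $e(u^\sharp)$ to $E$, and $SA^\sharp$ to both $\hat s$ and $F$. The errors remain bounded by $C/\log L$. They lie in $H^1$ by (3.7) with $\alpha=\frac34$, and now $\mathbf CE-F=0$ on $\Gamma_N$. The scaled edge has length $O(1/\epsilon)$, so

$$
\int\big(|e(u^\sharp)|+|SA^\sharp|+|\nabla^2u^\sharp|^2+|\nabla^3A^\sharp|^2\big)\le C_L.\tag{3.8}
$$

*Step 4: Exact feasibility.* Let $\delta=1-\theta$, $g_1=j(F)$ and $g_2=k(\mathbf CE-F)$. For large $L$ we have $g_1,g_2\le\delta/2$. Define

$$
\rho=\hat\rho+(g_1-\delta\hat\rho)_+-\big(g_2-\delta(1-\hat\rho)\big)_+ .\tag{3.9}
$$

This is the projection of $\hat\rho$ onto the interval $[\theta\hat\rho+g_1,\ 1-\theta(1-\hat\rho)-g_2]$, which is nonempty because $g_1+g_2\le\delta$. By sublinearity,

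$$
j(\hat s)\le\theta\hat\rho+g_1\le\rho,\qquad k(\mathbf Ce(\hat u)-\hat s)\le\theta(1-\hat\rho)+g_2\le1-\rho .
$$

Moreover, $\rho\in H^1$. On $\Gamma_N$ we have $\hat\rho=1$ and $g_2=0$, so $\rho=1$ there.

Let $(\rho_\epsilon,u_\epsilon,s_\epsilon)$ be the triple $(\rho,\hat u,\hat s)$ in the original variables. Outside a boundary layer of width $O(\epsilon)$, it is the convolution of $(\chi,u,s)$ with $\eta_\epsilon$. Thus $\rho_\epsilon\to\chi$ in $L^1$, and $u_\epsilon\to u$ locally uniformly. The strains are uniformly bounded, so Korn's inequality gives uniform convergence on $\overline\Omega$. Since $u\in\theta U$, we obtain $u_\epsilon\in U$ for small $\epsilon$. Hence the triple belongs to $\mathcal A(\lambda)$.

*Step 5: Energy.* The last term of (3.9) vanishes where $\hat\rho\le\frac12$. Since $j$, $k$ and $W$ are Lipschitz, it follows that

$$
\tfrac12|\nabla\rho|^2+W(\rho)\le C\,\Theta,
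$$

with $C$ independent of $L$. Recall that $P_\epsilon$ is $\epsilon$ times the scaled energy.

The sectors $\{r<2RL^2\}$ contribute at most $\epsilon\,(C_L+C\|\nabla\rho^*\|_{L^2}^2)$, because the Dirichlet integral is scale invariant. By (3.8), the corrections of Step 3 add at most $C_L\epsilon$.

The remaining contribution of an edge layer is bounded by $C\int\!\int_0^{2L^7}\Theta(0,y)\,dy\,dx_0$. Here $\Theta$ belongs to the triple of Lemma 3.6 centred at $x_0$, and $x_0$ runs along the edge. By Lemma 3.6(4),(5) and Fatou's lemma, the upper limit of this expression is at most $C/L$.

In the rest of $\Omega$, Lemma 3.4 applies. Altogether,

$$
\limsup_{\epsilon\to0}P_\epsilon(\rho_\epsilon)\le c(\eta)|D\chi|(\Omega)+C/L .
$$

We choose $\eta$ by Lemma 3.3 and then take $L$ large. This proves the energy bound.

Under (V), Lemma 3.7 and (3.6) show that $v$ and $\nabla^2v$, and hence $\nabla v$, are bounded by $C_L$ for $R<r<2RL^2$. The errors of Step 2 are then Lipschitz, and (3.7) holds with $\alpha=1$. Thus $|\nabla\rho|+|\nabla^2\hat u|\le C_L$ in scaled variables, which is the last assertion. □

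The main result now follows by monotonicity in the load.

**Theorem 3.9.** *Assume (H1)–(H4).*

*(a) For every $\lambda\in I$,*

$$
m_0(\lambda)\le\liminf_{\epsilon\to0}m_\epsilon(\lambda)\le\limsup_{\epsilon\to0}m_\epsilon(\lambda)\le\lim_{\mu\downarrow\lambda}m_0(\mu).
$$

*(b) There is an at most countable set $\mathcal N$ such that, for every $\lambda\in I\setminus\mathcal N$, the functionals $M_\epsilon^\lambda$ Γ-converge to $M_0^\lambda$ in $L^1(\Omega)$, and $m_\epsilon(\lambda)\to m_0(\lambda)$. If $m_0(\lambda)<\infty$, every sequence of optimal triples with $\epsilon\to0$ has a subsequence that converges in $L^1\times C(\overline\Omega)\times L^2$ to an optimal triple of the 0–1 problem.*

*(c) For every $\lambda>0$ with $(0,\lambda)\subset I$, there is a function $d(\epsilon)\to0$ with the following property. If $\lambda_\epsilon\to\lambda$ and $0<\lambda_\epsilon\le\lambda-d(\epsilon)$, then the conclusions of (b) hold for the relaxed problems with loads $\lambda_\epsilon$ and the 0–1 problem with load $\lambda$.*

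*Proof.* Lemma 3.1 gives compactness and the lower bound in all three cases. Proposition 3.8 gives, for every open set $O\subset L^1(\Omega)$,

$$
\limsup_{\epsilon\to0}\ \inf_OM_\epsilon^\lambda\le\inf_OM_0^\mu\qquad(\lambda\in I,\ \mu>\lambda).\tag{3.10}
$$

The choice $O=L^1(\Omega)$ proves (a).

Let $(O_i)$ be a countable base of $L^1(\Omega)$. Each function $\mu\mapsto\inf_{O_i}M_0^\mu\in[0,\infty]$ is nondecreasing, so it has at most countably many discontinuities. Let $\mathcal N$ be the union of these sets. For $\lambda\in I\setminus\mathcal N$ we let $\mu\downarrow\lambda$ in (3.10) and obtain

$$
\Gamma\text{-}\limsup_{\epsilon\to0}M_\epsilon^\lambda(\chi)=\sup_{O_i\ni\chi}\ \limsup_{\epsilon\to0}\ \inf_{O_i}M_\epsilon^\lambda\le M_0^\lambda(\chi).
$$

This proves Γ-convergence. Convergence of the minimal values and of the optimal triples follows from Lemma 3.1 (cf. [11, Chapter 7]).

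For (c), apply (3.10) to the loads $\lambda-\lambda/n$ and $\lambda$, where $n\ge2$. There are numbers $\epsilon_n\downarrow0$ such that

$$
\inf_{O_i}M_\epsilon^{\lambda-\lambda/n}\le\inf_{O_i}M_0^\lambda+\frac1n\qquad(i\le n,\ \epsilon\le\epsilon_n).
$$

Set $d(\epsilon)=\lambda/n$ for $\epsilon_{n+1}<\epsilon\le\epsilon_n$. By monotonicity, the same inequality holds on this interval for $M_\epsilon^{\lambda_\epsilon}$. We conclude as in (b). □

## 4 Discretization

We consider the finite element scheme of [8, Section 4]. Let $\mathcal T^h$ be shape-regular, quasi-uniform triangulations of $\Omega$ in which every vertex of $\Omega$ is a node. We assume that no triangle has all three nodes on $\overline{\Gamma_N}$. We write $\mathcal P^h$ for elementwise averaging and $\mathcal I^h$ for nodal interpolation.

The density $\rho_h$ and the displacement $u_h$ are continuous and piecewise affine, and the stress $s_h$ is piecewise constant. The discrete problem is to minimize $M_\epsilon(\rho_h)$ subject to

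$$
\begin{gathered}
(\mathcal P^h\rho_h,e(u_h),s_h)\in\mathcal K_1,\qquad0\le\rho_h\le1,\qquad u_h\in U,\\
\rho_h=1\ \text{ on }\Gamma_N,\qquad u_h=0\ \text{ on }\Gamma_D,
\end{gathered}
$$

and to (2.1) for continuous piecewise affine test functions.

**Theorem 4.1.** *Assume (H1)–(H4) and (V), and let $h=h(\epsilon)=o(\epsilon^2)$. Then Theorem 3.9 holds with the discrete problems in place of the relaxed problems, with $I=(0,\infty)$ and the same set $\mathcal N$.*

*Proof.* It suffices to prove the discrete versions of Lemma 3.1 and of the convergence statement in Proposition 3.8.

The proof of Lemma 3.1 carries over. Indeed, bounded energy gives $\|\mathcal P^h\rho_h-\rho_h\|_{L^2}\le Ch\epsilon^{-1/2}\to0$, the discrete test functions approximate those in (2.1), and $u_h$ is itself a discrete test function.

For the upper bound, let $\lambda<\lambda'<\mu$ and $\theta=\lambda/\lambda'$. Take the triples of Proposition 3.8 for the load $\lambda'$, and apply (2.2). This gives $(\rho,u,s)\in\mathcal A(\lambda)$ with

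$$
(\rho,e(u),s)\in\mathcal K_\theta,\qquad|\nabla\rho|+|\nabla^2u|\le C/\epsilon .
$$

Set $u_h=\mathcal I^hu$ and $s_h=\mathcal P^hs$. These satisfy the discrete equilibrium equations and the constraints on the displacement.

Extend $\rho$ to a $[0,1]$-valued function on $\mathbb R^2$ with Lipschitz constant $C/\epsilon$. Let $\rho^\ell$ be its mollification at the scale $\ell=\epsilon\sqrt h$. Let $\tilde\rho_h$ be $\mathcal I^h\rho^\ell$, with the nodal values on $\overline{\Gamma_N}$ reset to one. Since $h/\epsilon\le\sqrt h$ for small $\epsilon$, we have

$$
\|\tilde\rho_h-\rho\|_\infty+\|e(u_h)-\mathcal P^he(u)\|_\infty\le C\sqrt h .
$$

With $r=\mathcal P^h\tilde\rho_h$ and a suitable $\tau=C\sqrt h$, it follows that

$$
j(s_h)\le\theta r+\tau,\qquad k(\mathbf Ce(u_h)-s_h)\le\theta(1-r)+\tau .
$$

Define $\rho_h=1$ at the nodes on $\overline{\Gamma_N}$, and $\rho_h=(1-6\tau)\tilde\rho_h+3\tau$ at all other nodes. On a triangle with $n_T\le2$ nodes on $\overline{\Gamma_N}$,

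$$
\mathcal P^h\rho_h=(1-6\tau)r+(3+n_T)\tau,\qquad1-\mathcal P^h\rho_h=(1-6\tau)(1-r)+(3-n_T)\tau .
$$

Hence $(\rho_h,u_h,s_h)$ is feasible as soon as $1-6\tau\ge\theta$.

Since $\|\rho_h-\rho\|_\infty\le C\sqrt h=o(\epsilon)$, the mass and potential terms change by $o(1)$. For the gradient term we have

$$
\epsilon\|\nabla\rho^\ell\|_{L^2(\Omega)}^2\le\epsilon\|\nabla\rho\|^2_{L^2(\Omega)}+C\ell/\epsilon,\qquad
\epsilon\|\nabla(\mathcal I^h\rho^\ell-\rho^\ell)\|^2_{L^2(\Omega)}\le C(h/\ell)^2 .
$$

Both $\ell/\epsilon$ and $h/\ell$ tend to zero. Finally, $\rho_h$ differs from $(1-6\tau)\mathcal I^h\rho^\ell+3\tau$ only at $O(1/h)$ nodes, by $O(\sqrt h)$ at each. The Dirichlet integral of this difference is bounded, and it is multiplied by $\epsilon$. Therefore $M_\epsilon(\rho_h)\le M_\epsilon(\rho)+o(1)$ and $\rho_h\to\chi$ in $L^1$. □

## 5 Conclusions

For plane polygons and under (H1)–(H4), the existence theorem of [8] extends to a convergence theorem at all but countably many loads in $I$. The pointwise constraints do not alter the Modica–Mortola surface tension, and the stresses converge strongly. Under (V), the same holds for the finite element scheme with $h=o(\epsilon^2)$.

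We do not know whether the exceptional set $\mathcal N$ can be taken empty, and the argument gives no rate for $d(\epsilon)$. The results concern global minimizers and a fixed value of $\beta$. Our boundary construction relies on Airy potentials and on vertices being isolated points, so the three-dimensional case remains open.
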